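# The $k$-Strong Price of Anarchy of Symmetric Max-Min Fair Routing Games Is $n-k+\Theta(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a max-min fair routing game, each of $n$ players picks a route and receives a max-min fair share of the bandwidth. We study the throughput lost in states that no coalition of at most $k$ players can improve upon, assuming that all players have the same strategy set. Harks, Hoefer, Schewior and Skopalik showed that the loss factor can be $\Omega(n/k)$, and that for $k=n$ its worst case lies between $2-\frac1n$ and $4$.

We determine the worst case up to an additive constant for all $n$ and $k$. It is at least $n-k+1$, already in acyclic single-commodity networks, and it is less than $n-k+6$ in every symmetric game. The networks may be exponentially large, and we prove that this is necessary when $k=\kappa n$ for a constant $\frac{127}{128}\le\kappa<1$. For $k=n$ and large $n$, we show that the worst case in single-commodity networks lies between $2.108$ and $3$, so neither of the earlier bounds is tight. For general symmetric games we give a lower bound that tends to $\frac{17}{8}$.

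## 1 Introduction

Max-min fairness is a standard rule for sharing the capacity of a network. The rates of all users rise at the same speed, and a user's rate stops rising when a link on its route becomes full. If users choose their own routes, the rule defines a game. The pure Nash equilibria (PNE) of this game can be very inefficient. Even with a common source and destination, their throughput can fall short of the optimum by a factor of $n$, the number of players [7, 11].

Coordination removes most of this loss. In a strong equilibrium (SE) [2], no coalition can reroute so that all of its members gain. Harks, Hoefer, Schewior and Skopalik [7] proved that SE exist. They also proved that, if all players have the same strategy set, every SE is within a factor of $4$ of the optimum. This guarantee requires stability against coalitions of every size. It is more realistic to ask for a $k$-SE, which only has to withstand coalitions of at most $k$ players.

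The worst ratio between the optimal throughput and that of a $k$-SE is the *$k$-strong price of anarchy* ($k$-SPoA). For $k=n$ it is the *strong price of anarchy* (SPoA). The results of [7] leave two questions about symmetric games.

First, how fast does the $k$-SPoA fall from $n$ to a constant? The known lower bound is $\Omega(n/k)$, which would allow coalitions of one percent of the players to guarantee a constant factor.

Second, the *best* SE loses a factor of exactly $2-\frac1n$ in the worst case. Can the *worst* SE lose more? For two players it cannot [7, Theorem 16].

### 1.1 Our Results

**Bounded coalitions.** For all $1\le k\le n$, both in single-commodity networks and in general symmetric games,
$$n-k+1+\frac{k-1}{n}\;\le\;k\text{-SPoA}\;\le\;n-k+4+\frac{2(k-1)}{n}$$
(Theorems 2 and 4). A constant guarantee therefore needs coalitions of all but $O(1)$ players. Coalitions of 99 percent of the players still leave a loss linear in $n$. For $k=o(n)$ the lower bound is exact up to an additive $o(1)$ (Proposition 5).

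The upper bound is the harder direction. Players who stay behind can absorb the capacity that a coalition frees, so a direct packing argument is off by a factor of two. Our coalition uses some of its poorest members to congest one carefully chosen resource. This keeps the rates of the other players down.

**Size of the network.** For $k<n$, our lower bound may use exponentially many edges. With at most $m$ edges, where $m\ge64n^6$, we obtain the lower bound
$$\Omega\Big(\min\Big\{n-k,\ \frac{\ln m}{\ln(n/(n-k))}\Big\}\Big).$$
For $k\le n/2$ this is $\Omega(\min\{n,\frac nk\ln m\})$. For $k\ge\frac{127}{128}n$ we match it up to a constant factor and an additive constant (Theorem 6).

**Strong equilibria.** The worst SE can lose more than a factor of $2$. In single-commodity networks we also lower the upper bound (Theorems 7–9). As $n\to\infty$, the bounds on the SPoA are as follows.

| Class of games | Known from [7] | This paper |
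|---|---|---|
| Single-commodity networks | between $2$ and $4$ | between $\frac{11}{4+3\ln(3/2)}>2.108$ and $3$ |
| General symmetric games | between $2$ and $4$ | at least $\frac{17}{8}$ |

We do not determine the exact SPoA, and we do not improve the upper bound of $4$ for general symmetric games.

### 1.2 Related Work

Yang et al. [11] introduced routing games with max-min fair allocations and studied their PNE. The closest work is [7], which treats these games as a special case of progressive filling games. For symmetric max-min fair games it proves a strong price of stability of $2-\frac1n$ (Theorem 12) and an SPoA of at most $4-\frac6{n+1}$ (Theorem 15). For single-commodity networks it proves a $k$-SPoA of $\Omega(n/k)$ (Theorem 17). We know of no later improvement of these bounds.

We use three ideas from [7]. Equilibrium paths can zigzag across the optimal paths, one edge of capacity $n$ can hold all players, and equilibrium bandwidths differ by a factor of at most two. Like [7], we construct deviations by cutting the paths of an optimal solution into equal portions. That idea is due to Baier, Köhler and Skutella [3].

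The SPoA and its version for bounded coalitions were introduced by Andelman, Feldman and Mansour [1]. In bottleneck congestion games, the existence and computation of SE are studied in [8, 6], and their inefficiency in [9, 10]. In those games, a player's cost on a resource depends only on who uses it. Capacity that one player leaves unused does not pass to the others, so the main difficulty of our setting does not arise. Blocq and Orda [5] study coalitions in routing from the viewpoint of cooperative games.

## 2 Max-Min-Fair Progressive Filling Games

A *symmetric max-min fair game* (symmetric MMFG) has players $N=\{1,\dots,n\}$ with $n\ge2$, and $m$ resources with capacities $c_r>0$. All players have the same set of strategies, each a nonempty set of resources. In a *single-commodity network MMFG*, the resources are the edges of a directed multigraph and the strategies are its $s$-$t$ paths.

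A *state* $S=(S_1,\dots,S_n)$ assigns a strategy to each player, and $n_r(S)$ is the number of users of $r$. An *allocation* gives each player a nonnegative bandwidth so that no capacity is exceeded. Player $j$ receives his bandwidth $b_j(S)$ in the unique max-min fair allocation.

We use the following standard characterization [4, Section 6.5]. An allocation is max-min fair if and only if every player has a *bottleneck*, that is, a saturated resource in his strategy on which no user has a larger bandwidth. Hence players with the same strategy get the same bandwidth, and
$$b_j(S)\ \ge\ \min_{r\in S_j}\frac{c_r}{n_r(S)}.\tag{1}$$

A nonempty coalition $C$ *improves* from $S$ to $T$ if $T_j=S_j$ for all $j\notin C$ and $b_j(T)>b_j(S)$ for all $j\in C$. A state is a *$k$-SE* if no coalition of at most $k$ players can improve. Thus a PNE is a $1$-SE and an SE is an $n$-SE. Throughout, we write
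$$d=n-k.$$

The social welfare is $\mathrm{SW}(S)=\sum_jb_j(S)$. Let $\mathrm{OPT}$ be the largest total bandwidth of any allocation in any state. We denote a solution attaining it by strategies $O_1,\dots,O_n$ and bandwidths $a_1\ge\dots\ge a_n$, so that
$$c_r\ \ge\sum_{i:\,r\in O_i}a_i\qquad\text{for every resource } r.\tag{2}$$

The $k$-SPoA of a class of games is the supremum of $\mathrm{OPT}/\mathrm{SW}(S)$ over its $n$-player games and their $k$-SE. Our lower bounds compare $S$ only with max-min fair allocations. All results therefore also hold if $\mathrm{OPT}$ is replaced by $\max_T\mathrm{SW}(T)$.

A state is *normalized* if its smallest bandwidth is $1$. This can always be arranged by scaling the capacities. For a vector $x$ we write $x(I)=\sum_{i\in I}x_i$. In the next lemma, part (a) is a variant of [7, Lemma 3], and part (c) appears in the proof of [7, Theorem 15].

**Lemma 1.** *Let $S$ be a normalized state of a symmetric MMFG, and let $z$ be a player with $b_z(S)=1$.*

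*(a) If $T$ is a state in which every player with $T_j\ne S_j$ gets at least $1$, then all players get at least $1$ in $T$.*

*(b) If $S$ is a PNE, every strategy contains a resource $r$ with the following property. The set $L$ consisting of $z$ and the users of $r$ in $S$ satisfies $|L|\ge c_r$ and $\sum_{j\in L}(b_j(S)-1)\le1$.*

*(c) If $S$ is a PNE, then $b_j(S)\le2$ for all $j$.*

*Proof.* (a) Suppose a player gets less than $1$ in $T$, and let $r$ be his bottleneck. All users of $r$ get less than $1$, so none of them has changed his strategy. Then $c_r<n_r(T)\le n_r(S)\le c_r$, a contradiction.

(b) Player $z$ gets at most $1$ if he moves to the given strategy. By (1), that strategy contains a resource $r$ with $c_r\le|L|$. Moreover, $\sum_{j\in L}b_j(S)\le c_r+1\le|L|+1$.

(c) Apply (b) to the strategy $S_j$ and note that $j\in L$. ∎

## 3 Coalitions of Bounded Size

### 3.1 Lower Bound

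We build a network in which any $d$ players who stay in place block all but one of the optimal paths.

**Theorem 2.** *For all $1\le k\le n$, the $k$-SPoA of acyclic single-commodity network MMFGs is at least $n-k+1+\frac{k-1}n$.*

*Proof.* Apply the following lemma with $w=d$ and the family of all $d$-subsets of $N$. ∎

**Lemma 3.** *Let $0\le w\le d$, and let $\mathcal F$ be a family of $w$-subsets of $N$ such that every $d$-subset of $N$ contains a member of $\mathcal F$. There is an acyclic single-commodity network with at most $4n^2|\mathcal F|$ edges whose $k$-SPoA is at least $w+1+\frac{n-w-1}n$.*

*Proof.* Start with $n$ internally disjoint $s$-$t$ paths, called *lanes*. Each of the first $n-1$ lanes has $2|\mathcal F|+1$ edges of capacity $w+1$. Its edges in even positions are labeled with the sets of $\mathcal F$, one edge for each set. The last lane has three edges of capacity $n$, and its middle edge is labeled with $N$.

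The *home path* of player $j$ visits all edges whose label contains $j$, lane after lane and in their order along each lane. We add new edges of capacity $1$, private to this path, that join these labeled edges to each other and to $s$ and $t$. The network is acyclic, and its number of edges is $(n-1)(w+2)|\mathcal F|+3n+2\le4n^2|\mathcal F|$.

Let $S$ be the state in which all players use their home paths. Giving everyone bandwidth $1$ is feasible and saturates the private edges. So $S$ is normalized and $\mathrm{SW}(S)=n$.

Suppose a coalition $C$ with $|C|\le k$ improves. Its members get more than $1$, so they avoid all private edges, and each of them uses a lane. By Lemma 1(a), every other player still gets at least $1$.

The set $N\setminus C$ contains some $Q\in\mathcal F$. In each of the first $n-1$ lanes, the players of $Q$ leave at most one unit of capacity on the edge labeled $Q$. Hence all members of $C$ use the last lane. Its middle edge then carries all $n$ players, whose total bandwidth exceeds $n$. This is impossible, so $S$ is a $k$-SE.

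With one player on each lane, the social welfare is $(n-1)(w+1)+n$. Dividing by $n$ gives the claim. ∎

The bound of Theorem 2 equals $n$ for $k=1$ and $2-\frac1n$ for $k=n$.

### 3.2 Upper Bound

The lower bound cannot be raised by more than an additive constant, even with arbitrary symmetric strategy sets.

**Theorem 4.** *For all $1\le k\le n$, the $k$-SPoA of symmetric MMFGs is at most $n-k+4+\frac{2(k-1)}n$.*

*Proof.* Let $S$ be a normalized $k$-SE. Since $\mathrm{SW}(S)\ge n$, it suffices to derive a contradiction from $\mathrm{OPT}>n(d+4)+2(k-1)$. Set
$$W=d+2,\qquad\lambda=\frac{d+2}{d+1}\in(1,2],\qquad x_i=\max\Big\{0,\Big\lceil\frac{a_i-W}2\Big\rceil-1\Big\}.$$
Then $a_i\le d+4+2x_i$, so $\sum_ix_i\ge k$. Call an index $i$ *useful* if $x_i\ge1$. Index $1$ is useful, and
$$a_i>W+2x_i\qquad\text{for every useful } i.\tag{3}$$

*The players who stay.* Apply Lemma 1(b) to $O_1$. We obtain a resource $r_0\in O_1$ and a set $L$ with $|L|\ge c_{r_0}\ge a_1>d+4$. Let $Q$ consist of $d$ players of $L\setminus\{z\}$ with the largest bandwidths. Then
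$$b_j(S)\le\lambda\qquad\text{for all } j\in L\setminus Q,\tag{4}$$
since otherwise $d+1$ members of $L$ would each have bandwidth above $1+\frac1{d+1}$.

We show that the coalition $N\setminus Q$, which has $k$ members, can improve. Let $Q_r$ be the set of players of $Q$ who use $r$ in $S$, and let $q_r=|Q_r|$. Note that $q_{r_0}=d$. A resource $r\in O_i$ *blocks* the useful index $i$ if
$$c_r-2q_r<a_i-W.$$

**Case 1: No useful index is blocked.** Send the coalition to the strategies $O_i$, with at most $x_i$ players on $O_i$, and call the resulting state $T$. Consider a resource $r$ used by a member. Let $I$ be the set of indices $i$ that received a player and satisfy $r\in O_i$.

If $|I|\ge2$, then (2) and (3) give $c_r>2W+2x(I)>2n_r(T)$. If $I=\{i\}$, then $c_r\ge a_i-W+2q_r>2n_r(T)$. By (1), every member gets more than $2$. By Lemma 1(c), the coalition improves.

**Case 2: Some useful index is blocked.** Among all pairs of a blocked index $i$ and an arbitrary resource $r\in O_i$, choose $(i^*,r^*)$ to minimize
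$$\varphi(i,r)=c_r-a_i-\lambda q_r.$$
Write $\varphi^*=\varphi(i^*,r^*)$, $a^*=a_{i^*}$ and $q^*=q_{r^*}$. Let $r'$ be a resource that blocks $i^*$. Then
$$-\lambda q^*\ \le\ \varphi^*\ \le\ \varphi(i^*,r')\ <\ (2-\lambda)d-W.\tag{5}$$
Define the integer $g$ by
$$\lambda g\ <\ c_{r^*}-\lambda q^*\ =\ a^*+\varphi^*\ \le\ \lambda(g+1).\tag{6}$$

We claim that $x_{i^*}\le g\le|L|-d$. The first inequality follows from $\lambda(x_{i^*}+q^*)<2x_{i^*}+W<a^*\le c_{r^*}$.

For the second, observe that $\varphi^*\le\varphi(1,r_0)$. If index $1$ is blocked, this holds by minimality. Otherwise $\varphi(1,r_0)\ge(2-\lambda)d-W$, and it follows from (5). Since $a^*\le a_1$, we obtain $\lambda g<c_{r_0}-\lambda d$. Hence $g+d<c_{r_0}/\lambda\le|L|$, which proves the claim.

Send a set $D\subseteq L\setminus Q$ of $g$ players to $O_{i^*}$. Distribute the other $k-g$ members over the indices $i\ne i^*$, with at most $x_i$ players on $O_i$. This is possible because $g\ge x_{i^*}$. Call the resulting state $T$. For a resource $r$, let $I_r$ be the set of indices $i\ne i^*$ that received a player and satisfy $r\in O_i$.

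*Step 1: Every member gets more than $\lambda$.* By (1), it suffices to check that $c_r>\lambda n_r(T)$ for every resource $r$ used by a member.

- If $I_r=\emptyset$, then $r\in O_{i^*}$. Minimality and (6) give $c_r-\lambda q_r\ge a^*+\varphi^*>\lambda g$.
- If $I_r\ne\emptyset$ and $r\notin O_{i^*}$, then $c_r>W+2x(I_r)>\lambda(d+x(I_r))$.
- If $I_r\ne\emptyset$ and $r\in O_{i^*}$, then $c_r>a^*+W+2x(I_r)$. This suffices, because (5) and (6) give $\lambda(g+d)<a^*+2d-W<a^*+W$.

By (4), the players of $D$ gain. By Lemma 1(a), all players get at least $1$ in $T$.

*Step 2: The players of $D$ and $Q$ consume little.* Let $y_j=\min\{2,b_j(T)\}\in[1,2]$. The blocking resource $r'$ carries $D\cup Q_{r'}$, so
$$y(D)+y(Q)\ \le\ c_{r'}+2(d-q_{r'})\ <\ a^*+2d-W\ <\ a^*+W.\tag{7}$$
The resource $r^*$ carries $D\cup Q_{r^*}$, and $D$ takes at least $\lambda g$ of its capacity. By (6), $y(Q_{r^*})\le\lambda(q^*+1)$. Therefore
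$$\sum_{j\in Q}(y_j-1)\ \le\ \lambda+(\lambda-1)q^*+(d-q^*)\ \le\ \lambda(d+1)-q^*\ =\ W-q^*.\tag{8}$$

*Step 3: Every member outside $D$ gets more than $2$.* Suppose one of them does not, and let $r$ be his bottleneck. Then $I_r\neq\emptyset$, and $c_r$ equals the sum of $y_j$ over the users of $r$.

If $r\in O_{i^*}$, then (7) gives $c_r<a^*+W+2x(I_r)$. If $r\notin O_{i^*}$ and $|I_r|\ge2$, then $c_r\le2d+2x(I_r)$. Both contradict (2) and (3). So $r\notin O_{i^*}$ and $I_r=\{i\}$ for some $i$, and
$$y(Q_r)\ \ge\ c_r-2x_i\ >\ c_r-a_i+W.\tag{9}$$

Since $y(Q_r)\le2q_r$, the resource $r$ blocks $i$. Minimality and (5) now give $\varphi(i,r)\ge-\lambda q^*$. Together with $c_r\ge a_i$, this yields
$$c_r-a_i\ \ge\ \max\{0,\lambda(q_r-q^*)\}\ \ge\ q_r-q^*.$$
Substituting into (9) gives $\sum_{j\in Q_r}(y_j-1)>W-q^*$. This contradicts (8), whose summands are nonnegative.

Thus the members outside $D$ gain as well, by Lemma 1(c). In both cases $N\setminus Q$ improves, so $S$ is not a $k$-SE. ∎

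For $k=o(n)$, the additive gap tends to zero.

**Proposition 5.** *For $k\le n/2$, the $k$-SPoA of symmetric MMFGs is at most $n-k+1+\frac{k-1}n+\frac{k-1}{n-2k+3}$.*

*Proof.* Let $S$ be a normalized $k$-SE, let $\lambda$ be its $k$-th smallest bandwidth, and put $\rho=d+1+\frac{k-1}n\le n$. We may assume $a_1>d+1$, since otherwise $\mathrm{OPT}\le\rho n$.

Lemma 1(b), applied to $O_1$, gives a set $L$ of at least $d+2$ players. At least $n-2k+3$ of them have bandwidth $\lambda$ or more. Hence $\lambda-1\le\frac1{n-2k+3}$.

Let $x_i=\max\{0,\lceil a_i/\lambda\rceil-d-1\}$. Suppose $\sum_ix_i\ge k$, and send the $k$ poorest players to the strategies $O_i$, at most $x_i$ to each. By (1) and (2), all of them get more than $\lambda$, which is impossible. So $\sum_ix_i\le k-1$, and $a_i\le\lambda(x_i+d+1)$ gives $\mathrm{OPT}\le\rho\lambda n$.

Finally, $\lambda n\le\mathrm{SW}(S)+(\lambda-1)(k-1)$ and $\mathrm{SW}(S)\ge n\ge\rho$. Thus $\mathrm{OPT}/\mathrm{SW}(S)\le\rho+(\lambda-1)(k-1)$. ∎

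### 3.3 Size of the Network

The network of Theorem 2 has at most $4n^2\binom nk$ edges, which is polynomial if $k$ or $d$ is constant. We now restrict the number of resources.

**Theorem 6.** *Let $1\le k<n$ and $\Lambda=\frac{\ln m}{\ln(n/d)}$.*

*(a) If $m\ge64n^6$, some acyclic single-commodity network with at most $m$ edges has $k$-SPoA at least $\min\{d/2,\Lambda/4\}$.*

*(b) If $k\ge\frac{127}{128}n$, every symmetric MMFG with at most $m$ resources has $k$-SPoA at most $\min\{d+6,\,8\Lambda+8\}$.*

*Proof.* (a) We use the standard random construction of a covering family. Let $w=\lfloor\min\{d/2,\Lambda/4\}\rfloor$. A uniformly random $w$-subset of $N$ lies in a given $d$-subset with probability at least
$$\Big(\frac{d-w}{n-w}\Big)^w\ \ge\ \Big(1+\frac{2k}d\Big)^{-w}\ \ge\ \Big(\frac dn\Big)^{2w}.$$
Draw $\lceil n(n/d)^{2w}\rceil\le2n\sqrt m$ such sets independently. The probability that some $d$-subset contains none of them is at most $2^ne^{-n}<1$. Lemma 3 now gives a network with at most $8n^3\sqrt m\le m$ edges and $k$-SPoA at least $w+1$.

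(b) The bound $d+6$ follows from Theorem 4. For the other bound, let $S$ be a normalized $k$-SE, so that $n_r(S)\le c_r$ for all $r$. Choose a $d$-subset $Q\subseteq N$ uniformly at random, and let $q_r$ be the number of its members who use $r$ in $S$. For $c_r>8\Lambda$ and $\sigma=\lceil c_r/4\rceil$,
$$\Pr[q_r\ge\sigma]\le\binom{n_r(S)}\sigma\Big(\frac dn\Big)^\sigma\le\Big(\frac{4ed}n\Big)^\sigma\le\Big(\frac dn\Big)^{c_r/8}<\frac1m.$$
The third inequality uses $4e<\sqrt{128}\le\sqrt{n/d}$. We can therefore fix $Q$ so that $q_r<c_r/4$ whenever $c_r>8\Lambda$.

Let $x_i=\lfloor a_i/4\rfloor$ if $a_i>8\Lambda$, and $x_i=0$ otherwise. Suppose $\sum_ix_i\ge k$, and send $N\setminus Q$ to the strategies $O_i$, at most $x_i$ players to each. Every resource $r$ they use then has fewer than $c_r/2$ users. They all get more than $2$, which is impossible. Hence $\sum_ix_i<k$, and $\mathrm{OPT}\le n(8\Lambda+4)+4k\le(8\Lambda+8)\,\mathrm{SW}(S)$. ∎

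In particular, if $k=\kappa n$ for a constant $\frac{127}{128}\le\kappa<1$, a loss of $\Omega(n)$ requires $2^{\Omega(n)}$ resources.

## 4 Strong Equilibria

### 4.1 Lower Bounds

If all players of an SE have the same bandwidth, the argument of [3, 7] bounds the loss by $2-\frac1n$. To exceed this bound, we give some players more bandwidth than the rest. These players obstruct a deviation if they stay, and they cannot all be satisfied if they take part.

**Theorem 7.** *For $n$ divisible by $10$, the SPoA of acyclic single-commodity network MMFGs is at least*
$$\frac{11}{4+3\ln(3/2)}-O\Big(\frac1n\Big).$$
*The constant exceeds $2.108$.*

*Proof.* Let $c=2n/5$, and define
$$f(u)=\frac{c-u}{n/5+u},\qquad\beta_j=\max\{1,f(j-1)\}.$$
The function $f$ is decreasing, with $f(0)=2$ and $f(n/10)=1$. Players $j\le n/10$ are *rich* and have $1<\beta_j\le2$. The other players are *poor* and have $\beta_j=1$.

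The network has $n-3$ direct $s$-$t$ edges of capacity $1$. It also has three internally disjoint $s$-$t$ paths, the lanes, whose edges have capacity $c$. Lane $i$ contains two disjoint subpaths $A_i$ and $B_i$ that avoid $s$ and $t$. In lanes 1 and 2 the subpath $A_i$ comes first, and in lane 3 the subpath $B_3$ comes first.

The subpath $A_i$ has one labeled edge for every set of $n/5$ poor players. The subpath $B_i$ has one labeled edge for every set of $2n/5$ poor players. Labeled edges are pairwise vertex-disjoint.

Each player $j$ has a home path, completed by new private edges of capacity $\beta_j$.

- A poor player visits all edges whose label contains him, as in Lemma 3.
- A rich player follows lane 1 from $s$ to the end of $A_1$ and takes a private edge to the start of $A_2$. He traverses $A_2$, takes a private edge to the start of $A_3$, and follows lane 3 to $t$.

The network is acyclic. Let $S$ be the state in which all players use their home paths. The values $\beta_j$ of the rich players sum to at most $n/5$, and these players avoid every $B_i$. So $\beta$ is a feasible allocation. It saturates the private edges, and hence $b_j(S)=\beta_j$ for all $j$.

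Suppose a coalition $C$ improves from $S$ to $T$. By Lemma 1(a), everyone gets at least $1$ in $T$. We make two observations.

First, members of $C$ avoid all edges of capacity $1$. Each member therefore traverses at least one whole subpath $A_i$. A member who traverses only one of them uses exactly the corresponding lane.

Second, let $j$ be the smallest index in $C$. The private edges of the players $j,\dots,n$ have capacity at most $\beta_j$. Those of the players $1,\dots,j-1$ have capacity at most $2$ and are still used by their owners. Player $j$ cannot gain on any of these edges, so he uses a lane, say lane $i$.

Let $u_P$ and $u_R$ be the numbers of poor and rich players outside $C$, and let $u=u_P+u_R\ge j-1$.

**Case 1: $u_P\ge2n/5$.** Some labeled edge of $B_i$ is saturated by players outside $C$. So $j$ does not gain, a contradiction.

**Case 2: $n/5<u_P<2n/5$.** Choose a set $Q$ of $n/5$ poor players outside $C$. Each of the three edges labeled $Q$ carries at least $n/5+u_R$ players outside $C$, and thus at most $n/5-u_R$ members. Every member uses one of these edges, so $|C|\le3n/5-3u_R$. But $|C|=n-u_P-u_R>3n/5-u_R$, a contradiction.

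**Case 3: $u_P\le n/5$.** Choose a set $Q$ of $n/5$ poor players that contains all poor players outside $C$. Each of the three edges labeled $Q$ carries all $u$ players outside $C$, and these players leave capacity at most $c-u$. So at most $2(c-u)$ members traverse a subpath $A_{i'}$ with $i'\ne i$.

At least $n-u-2(c-u)=n/5+u$ members therefore use exactly lane $i$. They all get the same bandwidth as $j$. Hence $b_j(T)\le f(u)\le f(j-1)\le\beta_j$, again a contradiction.

Thus $S$ is an SE. Its social welfare is
$$\frac{9n}{10}+\sum_{q=0}^{n/10-1}\Big(\frac{3n/5}{n/5+q}-1\Big)=\frac n5\Big(4+3\ln\frac32\Big)+O(1).$$
With one player on each lane and one on each direct edge, the social welfare is $3c+n-3=\frac{11n}5-3$. ∎

With general strategy sets, a single rich player gives a larger bound. It exceeds $2-\frac1n$ already for $n=8$.

**Theorem 8.** *For $n\ge8$ divisible by $4$, the SPoA of symmetric MMFGs is at least $\frac{17}8\cdot\frac n{n+1}$.*

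*Proof.* The game has strategies $H_1,\dots,H_n$ and $3n/4$ further strategies called lanes. It also has $n/4$ strategies that each consist of a separate resource of capacity $1$. The remaining resources are as follows.

- Each $H_j$ contains a private resource. Its capacity is $2$ for $j=1$ and $1$ otherwise.
- For each lane and each pair $\{j,j'\}$ of players, there is a *gate* of capacity $3$. It belongs to that lane, to $H_j$ and to $H_{j'}$.
- For each nonempty set $I$ of at most $n/2$ lanes, there is a *pool* of capacity $2|I|+n/4$. It belongs to the lanes of $I$.

In the state $S=(H_1,\dots,H_n)$, player 1 gets $2$ and everyone else gets $1$. So $\mathrm{SW}(S)=n+1$.

Now put one player on each lane and one on each unit strategy. The pools with $|I|=n/2$ saturate first and give every lane user $5/2$. The social welfare of this state is $\frac{3n}4\cdot\frac52+\frac n4=\frac{17n}8$.

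It remains to show that $S$ is an SE. Suppose a coalition $C$ improves to $T$. By Lemma 1(a), everyone gets at least $1$ in $T$. A member can only use a lane or $H_1$. He can use $H_1$ only if he is alone there and is not player 1. So each $H_j$ has at most one user. Moreover, some member uses a lane: player 1 if $1\in C$, and every member otherwise.

If two strategies $H_j$ and $H_{j'}$ are in use, their gates leave at most $1$ to every lane user, which is impossible. If exactly one is in use, then $n-1>3n/4$ members use lanes. Two of them share a lane, and together with the user of $H_j$ they overload a gate.

So all $n$ players are members and use lanes, with at most two on each lane. Let $D$ be the set of lanes with two users. Player 1 gets more than $2$, so he is alone on his lane $\ell$. It follows that $n/4\le|D|\le n/2-1$.

By symmetry and the uniqueness of the max-min fair allocation, all players who are alone on a lane get the same bandwidth $b_1(T)>2$. Likewise, all lanes of $D$ carry the same total bandwidth $y\le3$.

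Consider the bottleneck of a player on a lane of $D$. All of its users get at most $3/2$, so they are all on lanes of $D$. If it is a gate, then $y=3$. If it is the pool of a set $I$, then $y\,|I\cap D|=2|I|+n/4$. In both cases $y\ge2+\frac n{4|D|}$. The pool of $D\cup\{\ell\}$ therefore carries
$$y|D|+b_1(T)>2(|D|+1)+n/4,$$
which exceeds its capacity. ∎

### 4.2 Upper Bound for Networks

In a network, a coalition can combine the leftover capacities of different optimal paths into new paths. This saves one unit over the bound of $4$.

**Theorem 9.** *The SPoA of single-commodity network MMFGs is at most $3$.*

*Proof.* Let $S$ be a normalized SE. Number the players so that their bandwidths satisfy $1=b_1\le\dots\le b_n\le2$, and put $\Delta=\sum_j(b_j-1)$. Suppose that $\mathrm{OPT}>3\,\mathrm{SW}(S)=3n+3\Delta$. We construct an improving move for the coalition $N$.

Let $x_i=\max\{0,\lfloor(a_i-1)/2\rfloor\}$ and $X=\sum_ix_i$. If $X\ge n$, we can place all players on the paths $O_i$, at most $x_i$ on each, and everyone gets more than $2$. So assume $X<n$, and let $\lambda=b_{n-X}$.

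Place the players $n-X+1,\dots,n$ on the optimal paths, exactly $x_i$ of them on $O_i$. If $x_i\ge1$, let $\tau_i$ be the largest $b_j$ among the players placed on $O_i$. Otherwise let $\tau_i=\lambda$. In either case $1\le\lambda\le\tau_i\le2$.

Let $Z=\{i:a_i\le\lambda\}$. Every index satisfies $a_i<2x_i+3$, and the indices in $Z$ satisfy $x_i=0$ and $a_i\le2$. Hence $3n<\mathrm{OPT}\le2X+3n-|Z|$, so $|Z|<2X$. Define
$$w_i=\begin{cases}\max\{x_i,\ (a_i-\tau_i)/2\}&\text{if } x_i\ge1,\\ (a_i-1)/2&\text{if } x_i=0\text{ and } i\notin Z,\\ 0&\text{if } i\in Z.\end{cases}$$

For every $i\notin Z$ we have
$$2w_i\le a_i-1\qquad\text{and}\qquad\tau_i\lceil w_i\rceil<a_i.\tag{10}$$
The first inequality is immediate. For the second, there are three possibilities.

- If $x_i=0$, then $0<w_i<1$ and $\tau_i=\lambda<a_i$.
- If $w_i=x_i\ge1$, then $\tau_iw_i\le2x_i<a_i$.
- Otherwise, $\tau_i\lceil w_i\rceil<\tau_i(w_i+1)\le2w_i+\tau_i=a_i$.

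Each of $\sum_{i:x_i\ge1}(\tau_i-1)$ and $X(\lambda-1)$ is at most $\Delta$. Therefore
$$2\sum_iw_i\ \ge\ \mathrm{OPT}-n-\sum_{i:\,x_i\ge1}(\tau_i-1)-|Z|(\lambda-1)\ \ge\ \mathrm{OPT}-n-3\Delta\ >\ 2n.$$

Sending $w_i-x_i\ge0$ units along each $O_i$ thus gives an $s$-$t$ flow of value more than $n-X$. Round its value on every edge up to an integer. By the integrality of maximum flows and flow decomposition, there are $n-X$ paths from $s$ to $t$, possibly with repetitions, that respect these integer bounds. Assign them to the players $1,\dots,n-X$, and call the resulting state $T$. With $I_e=\{i\notin Z:e\in O_i\}$, every edge $e$ satisfies
$$n_e(T)\le\lceil w(I_e)\rceil.$$

Let player $j$ use the edge $e$ in $T$, so that $I_e\ne\emptyset$. If $|I_e|\ge2$, then (10) and (2) give
$$2n_e(T)<2w(I_e)+2\le a(I_e)\le c_e.$$
Hence $c_e/n_e(T)>2\ge b_j$.

If $I_e=\{i\}$, then either $j$ was placed on $O_i$ or $j\le n-X$. In both cases $b_j\le\tau_i$, and (10) gives $c_e/n_e(T)\ge a_i/\lceil w_i\rceil>\tau_i\ge b_j$.

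By (1), every player gains. This contradicts the assumption that $S$ is an SE. ∎

The exact SPoA remains open in both classes. We also do not know whether general symmetric games are strictly worse than networks.

## References

[1] N. Andelman, M. Feldman, and Y. Mansour. Strong price of anarchy. *Games and Economic Behavior*, 65:289–317, 2009.

[2] R. Aumann. Acceptable points in general cooperative $n$-person games. In *Contributions to the Theory of Games IV*. Princeton University Press, 1959.

[3] G. Baier, E. Köhler, and M. Skutella. The $k$-splittable flow problem. *Algorithmica*, 42:231–248, 2005.

[4] D. Bertsekas and R. Gallager. *Data Networks*. Prentice Hall, second edition, 1992.

[5] G. Blocq and A. Orda. Coalitions in routing games: A worst-case perspective. arXiv:1310.3487, 2013.

[6] T. Harks, M. Hoefer, M. Klimm, and A. Skopalik. Computing pure Nash and strong equilibria in bottleneck congestion games. In *Proc. ESA*, 2010.

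[7] T. Harks, M. Hoefer, K. Schewior, and A. Skopalik. Routing games with progressive filling. arXiv:1308.3161, 2013.

[8] T. Harks, M. Klimm, and R. H. Möhring. Strong Nash equilibria in games with the lexicographical improvement property. arXiv:0909.0347, 2009.

[9] B. de Keijzer, G. Schäfer, and O. Telelis. The strong price of anarchy of linear bottleneck congestion games. *Theory of Computing Systems*, 2015.

[10] T. L. Werth, H. Sperber, and S. O. Krumke. Computation of equilibria and the price of anarchy in bottleneck congestion games. *Central European Journal of Operations Research*, 2014.

[11] D. Yang, G. Xue, X. Fang, S. Misra, and J. Zhang. Routing in max-min fair networks: A game theoretic approach. In *Proc. ICNP*, 2010.
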